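\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ad}{\mathrm{ad}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\glb}{\mathrm{glb}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bfe}{\mathbf{e}}

\begin{document}

\title{Exact State Estimation of Continuum Robots from a Tip IMU: A Global Finite-Time Observer for Linearly Elastic Cosserat Rods with Known Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The boundary observer of Zheng, Han, and Lin estimates the state of a continuum robot from its tip velocity. Its stability theorem needs a small initial error, a small motion, and small loads, and it leaves a residual error. This work removes these four restrictions for the same model, an undamped linearly elastic Cosserat rod with known distributed loads, base motion, and tip wrench. We add periodic resets, computed by integrating the rod equations from the tip to the base. Given the tip velocity and orientation, the estimate is then exact after the round-trip time of the slowest elastic wave, for every finite-energy motion and initial estimate. This time cannot be lowered in general. If the inertia has the usual centroidal form and uniform gravity is the only distributed load given in the global frame, the raw readings of one inertial measurement unit (IMU) at the tip suffice, in any longer time. Along bounded motions with bounded inputs, the error in the energy norm is globally input-to-state stable with respect to sensor noise. We also prove that a correction at the tip alone cannot achieve this: for a uniform straight rod, no causal choice of a virtual tip wrench makes the error stable uniformly over all loads below a certain bound.
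\end{abstract}

\section{Introduction}

Continuum robots are valued for the large deformations they can undergo. Controlling them requires their strains and velocities along the whole body, while sensors can be mounted at only a few points. An estimator for such a robot should therefore use few measurements and remain reliable far from the rest state.

One family of dynamic estimators discretizes the robot and fuses the measurements by batch optimization \cite{teetaert,ferguson}. Another works with the partial differential equations (PDEs) of Cosserat rod theory. Zheng, Han, and Lin \cite{zhl} introduced a \textit{boundary observer}, which is a copy of the rod with a virtual damper at the tip. With $y$ the state, $\tilde y$ the estimation error, and $\phi_\loc,\psi_\glb$ the actuation and global-frame loads, their Theorem~1 gives
\begin{equation}\label{eq:old}
\|\tilde y(\cdot,t)\|_{H^1}\le be^{-\lambda t}\|\tilde y(\cdot,0)\|_{H^1}+\kappa_1\sup_{[0,t]}\|y\|_{H^1}+\kappa_2\sup_{[0,t]}\|(\phi_\loc,\psi_\glb)\|_{H},
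\end{equation}
provided all three norms on the right are small. (The norm $\|\cdot\|_H$ includes first derivatives in space and time.) The proof builds on the local stabilization theory of \cite{rodriguez}. Zheng and Burgner-Kahrs later added base sensing and computed convergence rates on a linear approximation \cite{zb1}. They then added interior and distributed corrections, whose convergence is assessed numerically and experimentally \cite{zb2}.

More is known for other hyperbolic systems. Li \cite{li} proved local exact boundary observability by exchanging the roles of space and time. Strecker, Aamo, and Cantoni \cite{strecker} obtained finite-time estimation and control of semilinear systems, with global results for globally Lipschitz nonlinearities. The rod nonlinearity is quadratic, and finite-energy states need not be bounded, so these results do not give a global observer for a rod. Global existence at finite energy was proved recently by Thys et al.\ \cite{thys}, for an unforced rod with free ends and constant diagonal coefficients.

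Three limitations thus remain. First, to our knowledge, no convergence theorem for the nonlinear rod covers large errors, motions, and loads. Second, \eqref{eq:old} does not say that the error tends to zero, and it does not address noise. Third, the linear velocity of the tip is usually obtained by external motion capture \cite{zhl,zb1}. This raises two questions. \textit{Can every motion be recovered exactly from a sensor carried by the tip? Can this be done by injecting a wrench at the tip?}

For the model of \cite{zhl}, with the same known inputs, the answers are yes and no. We equip the boundary observer with periodic resets. The resulting observer has three properties (Theorem~\ref{thm:main}).
\begin{enumerate}
\item Given the tip velocity and orientation, both of which are assumed available in \cite{zhl}, it is exact from time $2\tau$ on, where $\tau$ is the transit time of the slowest wave. No smallness is assumed.
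\item For centroidal inertia and uniform gravity, a gyroscope and an accelerometer at the tip are enough, in any time larger than $2\tau$. Neither the linear velocity nor the orientation is measured.
\item The error in the energy norm is at most a constant times the recent noise, for noise of any size. The constant depends on bounds for the true motion and the inputs.
\end{enumerate}
Without resets, we show that the observer of \cite{zhl} converges exponentially in the energy norm from every initial estimate if the motion and loads are small (Theorem~\ref{thm:small}). For large loads, no causal tip injection is uniformly stable, even on a uniform straight rod (Theorem~\ref{thm:nogo}).

Several ingredients are borrowed. Reconstructing a past state along the space variable and then predicting forward follows \cite{li,strecker}, and energy estimates in the space direction are classical \cite{zuazua}. The null structure of the rod nonlinearity is exploited in \cite{thys}, following Tartar. We prove the corresponding estimate for variable coefficients by a div--curl argument of the kind used in \cite{wangzhou}. Removing gravity from IMU data by a freely falling frame is familiar from preintegration \cite{lupton}. What we add is a reconstruction that is stable for rods of arbitrary energy, the use of the falling frame for the entire rod, and the obstruction to tip injection.

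Section~\ref{sec:model} states the model and the problem. Section~\ref{sec:design} presents the observer and the theorems. Section~\ref{sec:impl} comments on implementation, and Section~\ref{sec:case} examines the convergence time and the sensing assumptions on a circular rod. Section~\ref{sec:concl} concludes. The theorems are proved in the Appendix.

\section{Modeling and Problem Formulation}\label{sec:model}

\subsection{Notations and Preliminaries}

Stacked vectors are written $(x_1,x_2)$, the standard basis of $\mathbb R^3$ is $\bfe_1,\bfe_2,\bfe_3$, and $\Id$ is the $3\times3$ identity. The symbol $|\cdot|$ is the Euclidean or operator norm, and $\|\cdot\|$ is the $L^2$ norm in the free variables. For $w,v,x\in\mathbb R^3$ and $R\in SO(3)$, let $w^\wedge x=w\times x$ and
\[
\ad_{(w,v)}=\begin{bmatrix}w^\wedge&0\\ v^\wedge&w^\wedge\end{bmatrix},\qquad \T_R=\diag(R,R).
\]

\subsection{Cosserat Rod Models for Continuum Robots}

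Let $s\in[0,\ell]$ be the arc parameter. The cross-section at $s$ has orientation $R$, strain $\xi=(u,q)$, velocity $\eta=(w,v)$, and elastic wrench $\phi=(m,n)=K(\xi-\xi_o)$. Angular components come first, and all vectors are in the local frame. The inertia $J(s)$ and stiffness $K(s)$ are Lipschitz, symmetric, and positive definite on $[0,\ell]$. The reference strain $\xi_o(s)$ is bounded. The model of \cite{zhl} is
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
J\partial_t\eta&=\partial_s(\phi+\phi_\loc)-\ad_\xi^\top(\phi+\phi_\loc)+\ad_\eta^\top J\eta+\psi_\loc+\T_R^\top\psi_\glb,\\
\partial_t\xi&=\partial_s\eta+\ad_\xi\eta,\\
\partial_sR&=Ru^\wedge,
\end{aligned}\right.
\end{equation}
with base and tip conditions
\begin{gather}
\eta(0,t)=\eta_-(t),\qquad R(0,t)=R_-(t),\label{eq:base}\\
(\phi+\phi_\loc)(\ell,t)=\Psi_+(t).\label{eq:tip}
\end{gather}
Here $\eta_-=(w_-,v_-)$ and $\dot R_-=R_-w_-^\wedge$. The field $\phi_\loc$ is the actuation, and $\psi_\loc,\psi_\glb$ are loads given in the local and global frames. We write $d$ for the collection of inputs and assume that, on each bounded time interval $I$,
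\[
\|d\|_I:=\|(\phi_\loc,\psi_\glb)\|_{L^\infty((0,\ell)\times I)}+\|(\partial_s\phi_\loc,\psi_\loc)\|_{L^2((0,\ell)\times I)}+\|(\eta_-,\Psi_+)\|_{L^2(I)}<\infty .
\]

The state is $y=(\phi,\eta)$. Define
\[
My=(J\eta,K^{-1}\phi),\qquad Py=M\partial_ty-\partial_sy,\qquad
[y_1,y_2]=(\ad_{\eta_2}^\top\phi_1-\ad_{\eta_1}^\top\phi_2,\ \ad_{\eta_1}\eta_2).
\]
The first two equations of \eqref{eq:pde} then read
\begin{equation}\label{eq:compact}
Py=\F(y,R):=[My,y]+[(0,\xi_o),y]+\big(\partial_s\phi_\loc-\ad_\xi^\top\phi_\loc+\psi_\loc+\T_R^\top\psi_\glb,\ 0\big).
\end{equation}
A \textit{solution} is a function $y$, continuous in $t$ with values in $L^2(0,\ell)$, that satisfies \eqref{eq:pde} in distributions and has $Py\in L^2$ on bounded time intervals. This includes the $H^1$ solutions of \cite{zhl}. Solutions have $L^2$ traces at each $s$ (Appendix~A). A \textit{motion} is a solution for $t\ge0$ that satisfies \eqref{eq:base} and \eqref{eq:tip}. Every initial state in $L^2$ generates exactly one motion (Lemma~\ref{lem:wp}).

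The wave speeds at $s$ are the square roots of the eigenvalues of $J^{-1}K$. Let $1/\sigma(s)$ be the smallest of them, and put
\[
\tau=\int_0^\ell\sigma(s)\,ds .
\]

\subsection{Formulation of the Estimation Problem}

We consider two sensor sets, each with locally square integrable noise $\nu=(\nu_1,\nu_2)$.

\textit{Case V.} The tip velocity and orientation are measured:
\[
\eta_m=\eta(\ell,\cdot)+\nu_1,\qquad R_m=R(\ell,\cdot)+\nu_2\in SO(3).
\]
The observer will not use $R_m$ if $\psi_\glb=0$.

\textit{Case IMU.} The centerline passes through the centers of mass of the sections, and $\psi_\glb$ is the weight in a constant field $\gamma\in\mathbb R^3$:
\begin{equation}\label{eq:phys}
J=\diag(J_1(s),\mu(s)\Id),\qquad \psi_\glb=(0,\mu(s)\gamma).
\end{equation}
The robot simulated in \cite{zhl} has this form. Only a gyroscope and an accelerometer are read:
\[
w_m=w(\ell,\cdot)+\nu_1,\qquad a_m=(\partial_tv+w\times v-R^\top\gamma)(\ell,\cdot)+\nu_2 .
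\]
For rough motions, $\partial_tv(\ell,\cdot)$ is understood as a distribution.

\begin{problem}[Global Boundary Estimation]
The coefficients $J,K,\xi_o$, the inputs $d$, and $R_-$ are known. Using past and present values of these signals and of one sensor set, recover $y(\cdot,t)$ without any knowledge of the initial state or of its size.
\end{problem}

\begin{remark}
As in \cite[Problem 1]{zhl}, the wrench $\Psi_+$ is known in the tip frame. It is zero for a free tip. If a tip load is specified in the global frame, converting it requires the tip orientation.
\end{remark}

\section{Design and Stability of the Observer}\label{sec:design}

Between resets we run the boundary observer of \cite{zhl}. That is, $(\hat y,\hat R)$ solves \eqref{eq:pde} and \eqref{eq:base} with
\begin{equation}\label{eq:obs}
(\hat\phi+\phi_\loc)(\ell,t)=\Psi_+(t)-\Gamma\big(\hat\eta(\ell,t)-\eta_m(t)\big).
\end{equation}
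The gain $\Gamma$ is symmetric and positive semidefinite. In Case IMU we take $\Gamma=\diag(\Gamma_1,0)$ and $\eta_m=(w_m,0)$.

The resets rest on the following observation. At the tip, both the wrench and the velocity are available, so \eqref{eq:compact} can be read as an evolution equation in $s$. Given a time window of length $2T$, a \textit{sweep} is the solution $(\check y,\check R)$ of \eqref{eq:pde} on this window that has prescribed values at $s=\ell$, with $\check y$ taking equal values at the two ends of the window. No condition is imposed at the base. The periodicity is artificial, but for $T\ge\tau$ it does not affect the middle of the window.

Fix $T$, and let $t_k=kT$ and $I_k=[t_{k-1},t_{k+1}]$. On $[0,2T)$ the estimate is the boundary observer started from an arbitrary $\hat y_0$. At each time $t_{k+1}$, $k\ge1$, we perform three steps.

\textit{Step 1: Sweep.} Compute the sweep on $I_k$ with $\check\phi(\ell,\cdot)=\Psi_+-\phi_\loc(\ell,\cdot)$. In Case V, take $\check\eta(\ell,\cdot)=\eta_m$ and $\check R(\ell,\cdot)=R_m$. In Case IMU, replace $\psi_\glb$ by zero, so that $\check R$ is not needed, and take $\check\eta(\ell,\cdot)=(w_m,v_*)$. Here $v_*$ is the solution of least $L^2(I_k)$ norm of
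\begin{equation}\label{eq:imu}
\dot v_*+w_m\times v_*=a_m .
\end{equation}

\textit{Step 2: Read off the state at $t_k$.} In Case V, put $z_k=\check y(\cdot,t_k)$. In Case IMU, solve $\partial_s\bar R=\bar R\,\check u(\cdot,t_k)^\wedge$ with $\bar R(0)=R_-(t_k)$, and put
\begin{equation}\label{eq:boost}
\bar b=\frac1{2(T-\tau)}\int_{|t-t_k|<T-\tau}R_-(t)\big(v_-(t)-\check v(0,t)\big)\,dt,\qquad
z_k=\check y(\cdot,t_k)+(0,0,\bar R^\top\bar b).
\end{equation}
The last term changes only the linear velocity.

\textit{Step 3: Restart.} Run the boundary observer from the state $z_k$ at time $t_k$, using stored signals up to $t_{k+1}$. Its values on $[t_{k+1},t_{k+2})$ are the estimate $\hat y$.

The algorithm is causal. Let $\tilde y=\hat y-y$.

\begin{theorem}\label{thm:main}
Let $T\ge\tau$ in Case V and $T>\tau$ in Case IMU. For every motion $y$, every $\hat y_0\in L^2(0,\ell)$, and every noise $\nu$, the observer with resets is uniquely defined for all $t\ge0$.
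\begin{enumerate}
\item If $\nu=0$, then $\hat y(\cdot,t)=y(\cdot,t)$ for all $t\ge2T$.
\item Let $\rho>0$ be arbitrary. If $\|y(\cdot,t)\|\le\rho$ and $\|d\|_{[t,t+2T]}\le\rho$ for all $t\ge0$, then
\begin{equation}\label{eq:iss}
\|\tilde y(\cdot,t)\|\le C\,\|\tilde y(\cdot,0)\|\,\mathbf 1_{\{t<2T\}}+C\,\|\nu\|_{L^2(\max\{t-3T,0\},\,t)},\qquad t\ge0 .
\end{equation}
The constant $C$ depends only on $\rho$, $T$, $\Gamma$, and the rod $(\ell,J,K,\xi_o)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

Unlike \eqref{eq:old}, the bound \eqref{eq:iss} has no residual term due to the motion or the loads. The design does not use $\rho$, and old noise is forgotten, so the IMU causes no drift. The bound is in the energy norm, whereas \eqref{eq:old} is in $H^1$. The first assertion does not depend on a norm, and it gives the exact pose relative to the base as well.

It is natural to ask whether the resets are needed. For small motions and loads they only speed up convergence.

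\begin{theorem}\label{thm:small}
Let $\Gamma$ be positive definite and $\eta_m=\eta(\ell,\cdot)$. There are $\varepsilon,\lambda,C>0$, depending only on $\Gamma$ and the rod, with the following property. If $|y|,|\phi_\loc|,|\psi_\glb|\le\varepsilon$ almost everywhere, then the observer without resets satisfies
\[
\|\tilde y(\cdot,t)\|\le Ce^{-\lambda t}\|\tilde y(\cdot,0)\|\qquad\text{for all }\hat y_0\in L^2(0,\ell),\ t\ge0 .
\]
\end{theorem}

\begin{proof}
See Appendix~D.
\end{proof}

By the Sobolev inequality, this hypothesis follows from the smallness of the motion and loads assumed for \eqref{eq:old}, with suitable thresholds.

For large loads the situation is different, whatever replaces \eqref{eq:obs}. Let $J,K$ be constant and diagonal, and let
\begin{equation}\label{eq:rest}
\xi_o=(0,\bfe_1),\qquad R_-=\Id,\qquad \eta_-=\Psi_+=\phi_\loc=0,\qquad \psi_\glb=-\psi_\loc=(l,0),
\end{equation}
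where $l(s,t)$ is a bounded measurable moment field. The two loads cancel on the straight rod, so $y=0$ is a motion for every $l$. Take it as the true motion and fix $\hat y_0$.

A \textit{tip-injection observer} is any rule that assigns to each $l$ a solution $\hat y$ of \eqref{eq:pde} and \eqref{eq:base} for $t\ge0$, with initial value $\hat y_0$, such that $\hat y|_{[0,t]}$ depends only on $l|_{[0,t]}$. Nothing is required at the tip. The injected wrench may be nonlinear, have memory, and use the entire true state. This covers the tip corrections of \cite{zhl,zb1,zb2} whenever they define global solutions.

\begin{theorem}\label{thm:nogo}
In the setting \eqref{eq:rest}, there are $L,\delta>0$ and a smooth state $y_*$, depending only on the rod, such that the following holds. For every $\beta\in(0,1]$ and every tip-injection observer with $\hat y_0=\beta y_*$, some input with $|l|\le L$ produces $\sup_{t\ge0}\|\tilde y(\cdot,t)\|\ge\delta$.
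\end{theorem}

\begin{proof}
See Appendix~E.
\end{proof}

Thus an arbitrarily small error can be driven to a fixed size. The reason is that a load can double the error in the middle of the rod before any response from the tip arrives. The loads we construct are large and discontinuous, so the theorem does not conflict with \eqref{eq:old}. They are, however, covered by Case V of Theorem~\ref{thm:main}.

\section{Implementation}\label{sec:impl}

\textit{Computation.} Step 3 is an ordinary rod simulation with an additional tip wrench. The sweep requires its own solver. After a Fourier expansion in $t$, it is an initial value problem in $s$ and involves no shooting. Finding $v_*$ is a linear least-squares problem in three unknowns. Our theorems concern the PDEs, and we make no claim about discretization errors or computation time.

\textit{Window Length.} A uniform straight rod with circular section has
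\begin{equation}\label{eq:circ}
J=\varrho\,\diag(2\iota,\iota,\iota,A,A,A),\qquad K=\diag(2G\iota,E\iota,E\iota,EA,GA,GA),\qquad \xi_o=(0,\bfe_1),
\end{equation}
with density $\varrho$, area $A$, second moment $\iota$, and moduli $G\le E$. Hence $\tau=\ell\sqrt{\varrho/G}$. The parameters in \cite[Table I]{zhl} give $2\tau\approx0.45$~ms. This figure refers to an exact model and ideal sensors. Any longer window is also admissible. We do not quantify the noise gain $C$, which may be large.

\section{Case Study}\label{sec:case}

The rod \eqref{eq:circ} shows that the time $2\tau$ cannot be improved. It also shows that the orientation cannot be dropped from Case V.

\begin{proposition}
Consider \eqref{eq:circ} with $R_-=\Id$ and with no inputs other than gravity $\gamma$.
\begin{enumerate}
\item Let $\gamma=0$ and $0<t^*<2\tau$. There is a motion with $y(\cdot,t^*)\ne0$ whose noise-free measurements on $[0,t^*]$, in both cases, equal those of the rest state.
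\item Let $\gamma=-|\gamma|\bfe_1$ with $\varrho A|\gamma|\ell^3>12E\iota$. There are two distinct equilibria. Hence no estimator that measures only the tip velocity converges for all motions.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Let $c=\ell/\tau$. Choose a smooth $\chi\ne0$ with support in $\{|x|<\tau-t^*/2\}$, and let
\[
\theta(s,t)=\chi(t-t^*/2+s/c)-\chi(t-t^*/2-s/c).
\]
For $\xi=(\partial_s\theta\,\bfe_1,\bfe_1)$ and $\eta=(\partial_t\theta\,\bfe_1,0)$, all cross products in \eqref{eq:pde} vanish. The system reduces to $\partial_t^2\theta=c^2\partial_s^2\theta$, which holds. On $[0,t^*]$, $\theta$ vanishes at $s=0$ and near $s=\ell$, so the tip stays at rest with $R=\Id$. The energy is constant on this interval and is positive at $t^*/2$.

2) This is buckling under self-weight \cite{greenhill}. Put $p(s)=\varrho A|\gamma|(\ell-s)$ and $\kappa=1/(GA)-1/(EA)\ge0$. Let $R$ be the rotation by $\theta(s)$ about $\bfe_3$. Then $n=-pR^\top\bfe_1$ satisfies the static force balance, and the moment balance becomes
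\[
E\iota\,\theta''+p\sin\theta+\kappa p^2\sin\theta\cos\theta=0,\qquad\theta(0)=\theta'(\ell)=0 .
\]
One solution is $\theta=0$. A minimizer of $\Pi(\theta)=\int_0^\ell(\frac12E\iota\,\theta'^2+p\cos\theta-\frac12\kappa p^2\sin^2\theta)\,ds$ over $\{\theta\in H^1:\theta(0)=0\}$ exists by the direct method and is also a solution. It is nonzero, because for small $\epsilon>0$
\[
\Pi(\epsilon s)-\Pi(0)\le\tfrac12\epsilon^2\big(E\iota\ell-\varrho A|\gamma|\ell^4/12\big)+O(\epsilon^4)<0 .\qedhere
\]
\end{proof}

For a heavy rod, the six IMU channels therefore determine the state, while the six components of the tip velocity do not.

\section{Conclusion}\label{sec:concl}

For a linearly elastic Cosserat rod with known inputs, periodic resets turn the boundary observer into one that is exact in finite time for all finite-energy motions and is robust to sensor noise. Under \eqref{eq:phys}, a single IMU is enough. Tip injection alone converges for small motions and loads, but cannot be made uniformly stable for large loads. Viscoelastic and nonlinear materials, errors in $J$ and $K$, and experimental validation are not treated here.

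\section*{Appendix}

\subsection*{A. Balance Laws and Linear Estimates}

Throughout, $\Omega=[s_1,s_2]\times[t_a,t_b]$ is a rectangle with $0\le s_1<s_2\le\ell$ and $t_b-t_a\le2T$. Its shorter side has length $h_\Omega$. Constants $C$ depend only on the rod, $T$, and $\Gamma$, and subscripts indicate further dependence.

Let $\langle y_1,y_2\rangle=\phi_1^\top\eta_2+\phi_2^\top\eta_1$. The form
\[
\langle[y_1,y_2],y_3\rangle=\phi_1^\top\ad_{\eta_2}\eta_3+\phi_2^\top\ad_{\eta_3}\eta_1+\phi_3^\top\ad_{\eta_1}\eta_2
\]
is alternating. In particular,
\begin{equation}\label{eq:cancel}
\langle[My,y],y\rangle=\langle[My,y],My\rangle=\langle[(0,\xi_o),y],y\rangle=0 .
\end{equation}
The form $\langle My_1,y_2\rangle=\eta_1^\top J\eta_2+\phi_1^\top K^{-1}\phi_2$ is an inner product. The matrix $M$ is self-adjoint for it, and its eigenvalues are plus and minus the reciprocals of the wave speeds. Put $\E_j(y)=\langle M^jy,y\rangle$. Then $\E_1$ is comparable to $|y|^2$, $|\E_2|\le\sigma\E_1$, and $|\E_0|\le\bar c\,\E_1$, where $\bar c$ is the largest wave speed on the rod. For $y\in H^1(\Omega)$,
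\begin{equation}\label{eq:bal}
\partial_t\E_{j+1}(y)-\partial_s\E_j(y)=g_j(y):=2\langle M^jy,Py\rangle-\langle(\partial_sM^j)y,y\rangle,\qquad j=0,1,2 .
\end{equation}
Write $\V(t)=\int_{s_1}^{s_2}\E_1\,ds$ and $\G(y)=\iint_\Omega\big(|\langle y,Py\rangle|+|\langle My,Py\rangle|\big)$. Integrate \eqref{eq:bal} with $j=1$ between two sections $s,s'$ and average over $s'$. This gives
\begin{equation}\label{eq:trace}
\sup_s\|y(s,\cdot)\|^2\le \frac{C}{s_2-s_1}\sup_t\|y(\cdot,t)\|^2+C\,\G(y).
\end{equation}

Let $X=X(\Omega)$ consist of the $y\in C^0([t_a,t_b];L^2(s_1,s_2))$ with $Py\in L^2(\Omega)$. Mollification in $t$ commutes with $P$. The mollified functions are smooth in $t$ with values in $H^1(s_1,s_2)$, because $\partial_sy=M\partial_ty-Py$. By \eqref{eq:trace}, their traces converge in $L^2$ on each compact subinterval of $(t_a,t_b)$, uniformly in $s$, with bounds independent of the subinterval. Hence each $y\in X$ has traces $y(s,\cdot)\in L^2(t_a,t_b)$. Moreover, \eqref{eq:trace} and the integrated forms of \eqref{eq:bal} used below extend to $X$. We set
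\[
\|y\|_*=\sup_t\|y(\cdot,t)\|+\sup_s\|y(s,\cdot)\|,\qquad \|y\|_X=\|y\|_*+h_\Omega^{1/2}\|Py\| .
\]
Then $X$ is a Banach space, restriction to a subrectangle does not increase $\|y\|_X$, and $\|y\|\le h_\Omega^{1/2}\|y\|_*$. Elements of $X$ on adjacent strips glue to an element of $X$ when their traces match.

Let $N(y,z)=\frac12([My,z]+[Mz,y])$, so that $N(y,y)=[My,y]$.

\begin{lemma}\label{lem:bil}
For $y,z\in X$, we have $\|N(y,z)\|^2\le C\|y\|_*\|z\|_*\|y\|_X\|z\|_X$.
\end{lemma}

\begin{proof}
By Fatou's lemma it suffices to treat mollified functions. The bracket is antisymmetric, so $N(y,z)$ is a fixed linear image of the tensor $My\otimes z-y\otimes Mz$. Computing the length of this tensor in the inner product $\langle M\cdot,\cdot\rangle$ gives
\[
|N(y,z)|^2\le C\big(\E_3(y)\E_1(z)+\E_1(y)\E_3(z)-2\E_2(y)\E_2(z)\big).
\]
Let $U=\int_{s_1}^s\E_2(z)\,ds'$. By \eqref{eq:bal},
\[
\E_3(y)\E_1(z)-\E_2(y)\E_2(z)=\partial_t(U\E_3(y))-\partial_s(U\E_2(y))-Ug_2(y)+\E_3(y)\Big(\E_1(z)|_{s=s_1}-\int_{s_1}^sg_1(z)\,ds'\Big).
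\]
We have $|U|\le C\|z\|_*^2$ and $\|g_j(y)\|_{L^1}\le C\|y\|_*\|y\|_X$, and likewise for $g_j(z)$. So the integral over $\Omega$ of each term on the right is at most $C\|y\|_*\|z\|_*\|y\|_X\|z\|_X$ in absolute value. Add the same identity with $y$ and $z$ exchanged.
\end{proof}

We treat two problems together. In the \textit{forward problem}, $[s_1,s_2]=[0,\ell]$ and the data are
\[
\D y=\big(y(\cdot,t_a),\ \eta(0,\cdot),\ (\phi+\Gamma\eta)(\ell,\cdot)\big).
\]
In the \textit{sweep problem}, $t_b-t_a=2T$, the unknown satisfies $y(\cdot,t_a)=y(\cdot,t_b)$, and $\D y=y(s_2,\cdot)$.

\begin{lemma}\label{lem:lin}
In both problems, there is exactly one $y\in X$ with prescribed $Py\in L^2$ and $\D y\in L^2$. It satisfies
\begin{equation}\label{eq:lin}
\|y\|_*^2\le C\big(\|\D y\|^2+\G(y)\big),\qquad \|y\|_X\le C\big(\|\D y\|+h_\Omega^{1/2}\|Py\|\big).
\end{equation}
\end{lemma}

\begin{proof}
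In the forward problem, \eqref{eq:bal} with $j=0$ and $\Gamma\ge0$ give $\V(t)\le\V(t_a)+C\|\D y\|\|y\|_*+2\G$. Combining this with \eqref{eq:trace} and Young's inequality yields the first bound.

In the sweep problem, integrate \eqref{eq:bal} with $j=1$ over the period. Gronwall's inequality in $s$ gives $\sup_s\|y(s,\cdot)\|^2\le C(\|\D y\|^2+\G)$. The case $j=0$ gives $\V(t)\le\V(t')+C\sup_s\|y(s,\cdot)\|^2+2\G$. Averaging over $t'$ yields the first bound.

The second bound follows from $\G\le Ch_\Omega^{1/2}\|y\|_*\|Py\|$. It gives uniqueness and reduces existence to a dense set of data. For the sweep, take trigonometric polynomials in $t$, which lead to linear ordinary differential equations in $s$. For the forward problem, take smooth compactly supported data and subtract a smooth lifting of the boundary values. The operator $M^{-1}\partial_s$ with $\eta(0)=0$ and $(\phi+\Gamma\eta)(\ell)=0$ is port-Hamiltonian, has boundary conditions of full rank, and is dissipative in the energy inner product. Such an operator generates a contraction semigroup \cite[Theorem 7.2.4]{jacob}, and Duhamel's formula gives the solution.
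\end{proof}

We also need finite propagation speed. Let $[s_1,s_2]=[0,\ell]$ and $y\in X$, with no periodicity assumed. For a window of length $2T\ge2\tau$ with midpoint $t_c$, put
\[
\Delta=\Big\{(s,t):|t-t_c|<T-\int_s^\ell\sigma\Big\},\qquad W(s)=\int_{\{t:(s,t)\in\Delta\}}\E_1(y)\,dt .
\]
Integrate \eqref{eq:bal} with $j=1$. The lateral boundary terms have a favorable sign because $|\E_2|\le\sigma\E_1$. Thus
\begin{equation}\label{eq:cone}
W(s)\le W(\ell)+\iint_{\Delta\cap\{s'>s\}}|g_1(y)| .
\end{equation}
Similarly, let $\Delta'=\{(s,t)\in\Omega:s<\ell-\bar c(t-t_a)\}$, and use $j=0$ and $|\E_0|\le\bar c\,\E_1$. With Gronwall's inequality we obtain:
\begin{itemize}
\item[(P1)] If $Py=0$ in $\Delta$ and $y(\ell,\cdot)=0$, then $y$ and its traces vanish in $\Delta$.
\item[(P2)] If $Py=0$ in $\Delta'$, $y(\cdot,t_a)=0$, and $\eta(0,\cdot)=0$, then $y$ and its traces vanish in $\Delta'$.
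\end{itemize}

\subsection*{B. Well-Posedness of the Observer and the Sweep}

Let $\Omega=[0,\ell]\times[t_a,t_b]$. By \textit{strips} we mean consecutive pieces of $\Omega$, taken in increasing $t$ for the forward problem and in decreasing $s$ for the sweep. Let $s_0=0$ in the first problem and $s_0=\ell$ in the second, and put $\mathcal Ie(s,t)=\big|\int_{s_0}^s|e(s',t)|\,ds'\big|$.

If $\partial_sR_i=R_iu_i^\wedge$, then $\partial_s(R_1R_2^\top)=R_1(u_1-u_2)^\wedge R_2^\top$. Hence, with $e=y_1-y_2$ and $\|d\|_{[t_a,t_b]}\le\rho$,
\begin{align}
|R_1-R_2|&\le|R_1-R_2|_{s=s_0}+C\,\mathcal Ie,\label{eq:R}\\
|\F(y_1,R_1)-\F(y_2,R_2)|&\le|N(y_1+y_2,e)|+C_\rho\big(|e|+\mathcal Ie+|R_1-R_2|_{s=s_0}\big).\label{eq:diff}
\end{align}

\begin{lemma}\label{lem:stab}
Let $e,z\in X$ and $f\in L^2(\Omega)$, with $e$ periodic in the sweep problem. If $\|z\|_X\le r$ and
\[
|Pe|\le|N(z,e)|+r(|e|+\mathcal Ie)+|f|,
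\]
then $\|e\|_X\le C_r(\|\D e\|+\|f\|)$.
\end{lemma}

\begin{proof}
Cut $\Omega$ into equal strips $\Omega_j$ of width at most $h$. Let $x_j=\|e\|_{X(\Omega_j)}$ and $x_0=0$. Lemma~\ref{lem:bil} gives
\[
\|Pe\|_{L^2(\Omega_j)}\le C_r(x_1+\dots+x_j)+\|f\|,
\]
and \eqref{eq:lin} gives $x_j\le C\big(\|\D e\|+x_{j-1}+h^{1/2}\|Pe\|_{L^2(\Omega_j)}\big)$. Choose $h$, depending on $r$, so that the term $x_j$ on the right can be absorbed. The number of strips is then bounded in terms of $r$. Induction bounds every $x_j$, and therefore $\|e\|_*$ and $\|Pe\|$.
\end{proof}

\begin{lemma}\label{lem:wp}
Let $\|d\|_{[t_a,t_b]}\le\rho$.
\begin{enumerate}
\item In both problems, for all data $\D y\in L^2$ and every measurable $R(s_0,\cdot)$ with values in $SO(3)$, system \eqref{eq:pde} has exactly one solution in $X$. It satisfies $\|y\|_*\le C_\rho(1+\|\D y\|)$.
\item For any solution $y\in X$ of \eqref{eq:pde}, with any boundary values, $\|y\|_X$ is bounded in terms of $\rho$ and $\sup_t\|y(\cdot,t)\|$.
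\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:cancel}, the term $[My,y]$ does not contribute to $\G$. So every solution satisfies, on every strip and on $\Omega$,
\begin{equation}\label{eq:G}
\G(y)\le C_\rho(\|y\|+\|y\|^2).
\end{equation}

1) On a strip of width $h$, we have $\|y\|\le h^{1/2}\|y\|_*$. If $h$ is small in terms of $\rho$ alone, \eqref{eq:lin} and \eqref{eq:G} give $\|y\|_*\le C_\rho(1+\|\D y\|)$ on that strip. A bounded number of repetitions gives the asserted bound as far as the solution exists.

For existence on a strip of width $h$, map $y$ to the solution of the linear problem with the given data and source $\F(y,R)$, where $R$ is computed from $y$. By Lemma~\ref{lem:bil} and \eqref{eq:diff}, this source is bounded and Lipschitz, from any ball of $X$ into $L^2$, uniformly in $h$. By \eqref{eq:lin}, the map is a contraction of a ball of radius $C(1+\|\D y\|)$ once $h$ is small in terms of $\rho$ and $\|\D y\|$. The a priori bound controls the data passed to the next strip. The step $h$ can therefore be kept fixed, and finitely many steps cover $\Omega$. Uniqueness follows from \eqref{eq:diff} and Lemma~\ref{lem:stab}.

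2) Inequalities \eqref{eq:trace} and \eqref{eq:G} bound $r:=\|y\|_*$. On a time strip of width $h$, Lemma~\ref{lem:bil} gives
\[
\|Py\|\le Cr\big(r+h^{1/2}\|Py\|\big)+C_\rho(1+r).
\]
Choose $h$ with $Crh^{1/2}\le1/2$ and sum over the strips.
\end{proof}

\begin{lemma}\label{lem:kin}
If $y\in X$ solves \eqref{eq:pde} and \eqref{eq:base}, then $\partial_tR(s,\cdot)=(Rw^\wedge)(s,\cdot)$ for every $s$.
\end{lemma}

\begin{proof}
Mollifying $\partial_tu=\partial_sw+u\times w$ in time gives $\partial_tu_\epsilon=\partial_sw_\epsilon+u_\epsilon\times w_\epsilon+r_\epsilon$, where $r_\epsilon\to0$ in $L^1$, locally in time. Let $\partial_sR_\epsilon=R_\epsilon u_\epsilon^\wedge$ with $R_\epsilon(0,\cdot)=R_-$, and define $\omega$ by $\partial_tR_\epsilon=R_\epsilon\omega^\wedge$. Then $\partial_tu_\epsilon=\partial_s\omega+u_\epsilon\times\omega$ and $\omega(0,\cdot)=w_-$. Hence $\partial_s\big(R_\epsilon(\omega-w_\epsilon)\big)=R_\epsilon r_\epsilon$. It follows that $\omega(s,\cdot)\to w(s,\cdot)$ in $L^1_{\loc}$ for every $s$. By \eqref{eq:R}, $R_\epsilon\to R$ locally uniformly, and we may pass to the limit.
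\end{proof}

\subsection*{C. Proof of Theorem \ref{thm:main}}

Lemma~\ref{lem:wp} shows that the sweeps and forward runs exist and are unique. The existence of $v_*$ is shown in Part 3. The argument for \eqref{eq:iss} uses the bound $\rho$ only on a bounded time interval, where some finite bound always holds. It therefore proves the first assertion too.

Fix $t$, let $\bar\nu$ be the noise norm in \eqref{eq:iss}, and let $C$ depend on $\rho$ as well. By Lemma~\ref{lem:wp}, $\|y\|_X\le C$ on each window of length at most $2T$.

\textit{Part 1: Forward runs.} Start the boundary observer from a state $z$ at a time $t_a\ge0$ with $0\le t-t_a\le2T$. Put $\varepsilon=\|z-y(\cdot,t_a)\|+\bar\nu$. We claim that its error at time $t$ is at most $C\varepsilon$.

Lemma~\ref{lem:wp} gives $\|\hat y\|_*\le C(1+\varepsilon)$, which proves the claim if $\varepsilon\ge1$. If $\varepsilon<1$, the same lemma gives $\|\hat y+y\|_X\le C$. The data of the error are $\big(z-y(\cdot,t_a),\,0,\,\Gamma(\eta_m-\eta(\ell,\cdot))\big)$, and in both sensing cases their norm is at most $C\varepsilon$. The claim follows from \eqref{eq:diff} and Lemma~\ref{lem:stab}.

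This proves \eqref{eq:iss} for $t<2T$. For $t\in[t_{k+1},t_{k+2})$ we have $I_k\subset[t-3T,t]$, and it remains to show that
\begin{equation}\label{eq:goal}
\|z_k-y(\cdot,t_k)\|\le C\bar\nu .
\end{equation}

\textit{Part 2: Case V.} Since $\|\check y\|_*\le C(1+\bar\nu)$, we may assume $\bar\nu\le1$. Then $\|\check y+y\|_X\le C$ on $[0,\ell]\times I_k$. The difference $e=\check y-y$ is not periodic, so we localize it. Let $\bar e$ solve the linear sweep problem
\[
P\bar e=\mathbf 1_\Delta Pe,\qquad\bar e(\ell,\cdot)=e(\ell,\cdot).
\]
By (P1), $\bar e=e$ in $\Delta$. If $(s,t')\in\Delta$, then $[s,\ell]\times\{t'\}\subset\Delta$, so $\mathcal I\bar e=\mathcal Ie$ in $\Delta$. Thus \eqref{eq:diff} gives, on the whole rectangle,
\[
|P\bar e|\le|N(\check y+y,\bar e)|+C(|\bar e|+\mathcal I\bar e+|\nu_2|).
\]
Lemma~\ref{lem:stab} yields $\|\bar e\|_*\le C\bar\nu$. The set $\Delta$ contains $(0,\ell]\times\{t_k\}$ and $\{0\}\times\{|t'-t_k|<T-\tau\}$. Therefore
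\begin{equation}\label{eq:mid}
\|e(\cdot,t_k)\|+\|e(0,\cdot)\|_{L^2(|t'-t_k|<T-\tau)}\le C\bar\nu ,
\end{equation}
which contains \eqref{eq:goal}.

\textit{Part 3: Case IMU.} For $b_0\in\mathbb R^3$ and $t'\in I_k$, put
\[
b(t')=b_0+(t'-t_{k-1})\gamma,\qquad\zeta=R^\top b,\qquad y^b=(\phi,w,v-\zeta).
\]
This is the true motion seen from a freely falling frame. By Lemma~\ref{lem:kin},
\begin{equation}\label{eq:zeta}
\partial_s\zeta+u\times\zeta=0,\qquad\partial_t\zeta+w\times\zeta=R^\top\gamma .
\end{equation}
Hence $\zeta\in H^1$ and $y^b\in X$. The first identity says that $\partial_s(0,\zeta)+\ad_\xi(0,\zeta)=0$, so $y^b$ satisfies the second equation of \eqref{eq:pde}. Under \eqref{eq:phys},
\[
J\partial_t\eta-\ad_\eta^\top J\eta=\big(J_1\partial_tw+w\times J_1w,\ \mu(\partial_tv+w\times v)\big).
\]
By \eqref{eq:zeta}, replacing $v$ by $v-\zeta$ subtracts exactly $\T_R^\top\psi_\glb$ from this expression. So, for every $b_0$, the function $y^b$ solves \eqref{eq:pde} with $\psi_\glb=0$.

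The tip velocity $v^b=(v-\zeta)(\ell,\cdot)$ satisfies $\dot v^b+w(\ell,\cdot)\times v^b=a_m-\nu_2$. Let $\delta^b$ solve
\[
\dot\delta^b+w_m\times\delta^b=\nu_2-\nu_1\times v^b,\qquad\delta^b(t_{k-1})=0 .
\]
The homogeneous equation preserves length, so $|\delta^b|\le C\bar\nu(1+|b_0|)$. The function $V(b_0):=v^b+\delta^b$ solves \eqref{eq:imu}.

The difference of two $L^2$ solutions of \eqref{eq:imu} is absolutely continuous and solves the homogeneous equation. For $V(b_0)-V(0)$, the initial value is $-R(\ell,t_{k-1})^\top b_0$, and the length is constantly $|b_0|$. The $L^2$ solutions of \eqref{eq:imu} are therefore exactly the functions $V(b_0)$, and they form an affine space of dimension three. So $v_*$ exists, is unique, and equals $V(b_0)$ for some $b_0$, which we now fix. By minimality,
\[
\|v_*\|\le\|V(0)\|\le C(1+\bar\nu),\qquad\sqrt{2T}\,|b_0|\le2\|V(0)\| .
\]
Lemma~\ref{lem:wp} and \eqref{eq:boost} give $\|z_k\|\le C(1+\bar\nu)$, so we may again assume $\bar\nu\le1$.

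Now $|b_0|\le C$ and $\|y^b\|_X\le C$. The functions $\check y$ and $y^b$ solve the same equations, in which no rotation appears. Their tip values differ by $(0,\nu_1,\delta^b)$, whose norm is at most $C\bar\nu$. The argument of Part 2 gives \eqref{eq:mid} for $e=\check y-y^b$.

At the base, the linear velocity of $y^b$ is $v_--R_-^\top b$. Since $b$ is affine, its mean over $|t'-t_k|<T-\tau$ is $b(t_k)$. Hence \eqref{eq:boost} and \eqref{eq:mid} give $|\bar b-b(t_k)|\le C\bar\nu$. By \eqref{eq:R}, also $|\bar R-R(\cdot,t_k)|\le C\bar\nu$. Since $y=y^b+(0,0,R^\top b)$, this proves \eqref{eq:goal}.\hfill$\square$

\subsection*{D. Proof of Theorem \ref{thm:small}}

Take $T=2\tau$, $\varepsilon\le1$, and a window $[t_a,t_a+4\tau]$. The error satisfies $\tilde\eta(0,\cdot)=0$, $\tilde\phi(\ell,\cdot)=-\Gamma\tilde\eta(\ell,\cdot)$, and
\[
P\tilde y=[M\tilde y,\tilde y]+[(0,\xi_o),\tilde y]+f,\qquad
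f=2N(y,\tilde y)+\big((\T_{\hat R}-\T_R)^\top\psi_\glb-\ad_{K^{-1}\tilde\phi}^\top\phi_\loc,\ 0\big).
\]
By the hypothesis and \eqref{eq:R}, $\|f(\cdot,t)\|\le C\varepsilon\|\tilde y(\cdot,t)\|$. Let $\V$ and $W$ refer to $\tilde y$, and let $Q$ be the integral of $(\tilde\eta^\top\Gamma\tilde\eta)(\ell,\cdot)$ over the window. By \eqref{eq:cancel}, \eqref{eq:bal} with $j=0$, and Gronwall's inequality, $\V\le C\V(t_a)$ on the window. The same identity then gives
\begin{equation}\label{eq:two}
\V(t)\ge(1-C\varepsilon)\V(t_a)-2Q,\qquad\V(t_a+4\tau)\le(1+C\varepsilon)\V(t_a)-2Q .
\end{equation}
By \eqref{eq:cancel} again, $|g_1(\tilde y)|\le C(|\tilde y|^2+|f|^2)$. Since $\Gamma$ is positive definite, $W(\ell)\le CQ$. So \eqref{eq:cone} and Gronwall's inequality give $W(s)\le C(Q+\varepsilon^2\V(t_a))$.

The set $\Delta$ contains $[0,\ell]\times(t_a+\tau,t_a+3\tau)$. Integrate the last bound in $s$ and use the first inequality of \eqref{eq:two}. For small $\varepsilon$ this gives $Q\ge c\V(t_a)$, with $c>0$ independent of $\varepsilon$. For still smaller $\varepsilon$, the second inequality gives $\V(t_a+4\tau)\le(1-c)\V(t_a)$. Iterating over consecutive windows completes the proof.\hfill$\square$

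\subsection*{E. Proof of Theorem \ref{thm:nogo}}

We use the lemmas with $\Gamma=0$ and $T=\tau$. We first choose $h>0$ small in terms of the rod, and then $\delta$ small in terms of $h$. Constants $c,C>0$ depend only on the rod, while $C_h$ may also depend on $h$.

Let $\underline c$ be the smallest wave speed and let $S$ be the interval of length $\underline ch/2$ centered at $\ell/2$. Put
\[
L=h^{-5},\qquad Q_k=S\times[kh,kh+h^3],\qquad\Omega_k=[0,\ell]\times[kh,(k+2)h].
\]
We require $h^3\le h/2$ and $2\bar ch\le\ell/4$. Then $Q_k$ and $Q_{k+1}$ lie in the set $\Delta'$ of $\Omega_k$. Waves issued from $Q_k$ do not reach the ends of the rod within $\Omega_k$. Moreover, for each wave speed, $Q_k$ lies in the backward cone of every point of $Q_{k+1}$.

Let $y_*$ have zero velocity and pure torsional strain $u=\chi(s)\bfe_1$, where $\chi$ is smooth, is supported in $(0,\ell/4)$, and has integral one. Suppose, for contradiction, that $\sup_t\|\hat y(\cdot,t)\|<\delta$ for all inputs with $|l|\le L$. The estimate satisfies
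\[
P\hat y=N(\hat y,\hat y)+[(0,\xi_o),\hat y]+\big((\hat R^\top-\Id)l,\ 0\big),
\]
where the last term occupies the first three components. By \eqref{eq:R}, $|\hat R-\Id|\le C\delta$. So on each $\Omega_k$, \eqref{eq:cancel} and \eqref{eq:trace} give $\|\hat y\|_*\le C_h\delta$. Lemma~\ref{lem:bil} then gives $\|\hat y\|_X\le C_h\delta(1+\|\hat y\|_X)$. For small $\delta$ we conclude that
\begin{equation}\label{eq:smallX}
\|\hat y\|_{X(\Omega_k)}\le C_h\delta\le1\qquad\text{for all }k\text{ and all }|l|\le L .
\end{equation}

\textit{Claim.} For each $k\ge0$ there is an input $l^k$, bounded by $L$ and supported in $Q_0\cup\dots\cup Q_{k-1}$, for which $|\hat R-\Id|\ge2^k\beta/4$ on at least half of $Q_k$, in measure.

Since $|\hat R-\Id|\le2$, the claim gives the contradiction. We prove it by induction.

\textit{Part 1: The case $k=0$.} Take $l^0=0$. On $S$, the matrix $\hat R(s,0)$ is a rotation by $\beta$, so $|\hat R(s,0)-\Id|\ge\beta/2$. Let $\bar e$ solve the forward problem $P\bar e=\mathbf 1_{\Delta'}P\hat y$ on $\Omega_0$, with initial value $\beta y_*$ and zero boundary data. By (P2), $\bar e=\hat y$ in $\Delta'$. Hence $|P\bar e|\le|N(\hat y,\bar e)|+C|\bar e|$, and Lemma~\ref{lem:stab} with \eqref{eq:smallX} gives $\|\bar e\|_*\le C\beta$. By Lemma~\ref{lem:kin}, $|\hat R(s,t)-\hat R(s,0)|\le Ch^{3/2}\beta\le\beta/4$ on $Q_0$, as required.

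\textit{Part 2: Two continuations.} Assume the claim for $k$, and put $\alpha=2^k\beta/4$. Let $(y_0,R_0)$ be the estimate for $l^k$. Every $3\times3$ matrix has a column whose length is at least half of its norm. So there are $i\in\{1,2,3\}$ and a set $Z\subset Q_k$ with $|Z|\ge|Q_k|/6$ on which $x=(R_0-\Id)\bfe_i$ satisfies $|x|\ge|R_0-\Id|/2\ge\alpha/2$. Define
\[
l=\frac{L\alpha}{2}\frac{x}{|x|^2}\ \text{ on }Z,\qquad l=0\ \text{ elsewhere},\qquad F=\big((R_0^\top-\Id)l,\ 0\big).
\]
Then $|l|\le L$, $|F|\le L\alpha\mathbf 1_Z$, and the $i$th component of $F$ is $F_i=\frac12L\alpha\mathbf 1_Z$.

Let $(y_1,R_1)$ be the estimate for $l^k+l$, and put $e=y_1-y_0$. By causality, $e(\cdot,kh)=0$. Let $\bar e$ solve the forward problem $P\bar e=\mathbf 1_{\Delta'}Pe$ on $\Omega_k$ with zero data. By (P2), $\bar e=e$ in $\Delta'$, whatever is injected at the tip. Since $l^k=0$ on $\Omega_k$,
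\[
P\bar e=F+f,\qquad f=\mathbf 1_{\Delta'}\big([(0,\xi_o),\bar e]+N(y_0+y_1,\bar e)\big)+\big((R_1-R_0)^\top l,\ 0\big).
\]

\textit{Part 3: The remainder is of lower order.} Lemma~\ref{lem:stab}, with \eqref{eq:R} and \eqref{eq:smallX}, gives $\|\bar e\|_X\le C_h\alpha$. Hence $\|N(y_0+y_1,\bar e)\|\le C_h\delta\alpha$ by Lemma~\ref{lem:bil}. By Lemma~\ref{lem:kin}, $\partial_t(R_1R_0^\top)=R_1(w_1-w_0)^\wedge R_0^\top$. So $\|(R_1-R_0)(\cdot,t)\|_{L^2(S)}\le h^3\|\bar e\|_*$ for $kh\le t\le kh+h^3$. Writing $\|f\|_1=\int\|f(\cdot,t)\|\,dt$ and using $Lh^6=h$, we get
\[
\|F\|_1\le C\alpha h^{-3/2},\qquad\|f\|_1\le Ch\|\bar e\|_*+C_h\delta\alpha .
\]
For zero data, the first bound in \eqref{eq:lin} implies $\|z\|_*\le C\|Pz\|_1$. Let $e^*$ solve $Pe^*=F$ with zero data. For $h$ small and $C_h\delta\le1$, it follows that
\begin{equation}\label{eq:approx}
\|\bar e\|_*\le C\alpha h^{-3/2},\qquad\|\bar e-e^*\|_*\le C\|f\|_1\le C\alpha h^{-1/2}.
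\end{equation}

\textit{Part 4: The continuations separate.} Let $\theta=K_{ii}^{-1}\int_0^se^*_i\,ds'$, the integral of the $i$th angular strain of $e^*$. Since $J$ and $K$ are constant and diagonal, $J_{ii}\partial_t^2\theta=K_{ii}\partial_s^2\theta+F_i$, with zero initial values. By d'Alembert's formula and the choice of the boxes,
\[
\theta=\frac{L\alpha|Z|}{4\sqrt{J_{ii}K_{ii}}}\ge c\,\alpha h^{-1}\qquad\text{on }Q_{k+1}.
\]
We have $R_1R_0^\top-\Id=\int_0^sR_1(u_1-u_0)^\wedge R_0^\top\,ds'$, and both rotations are within $C\delta$ of $\Id$. With \eqref{eq:approx}, this gives on $Q_{k+1}$
\[
|R_1-R_0|\ge\Big|\int_0^s(u_1-u_0)\,ds'\Big|-C\delta\|\bar e\|_*\ge\alpha\big(ch^{-1}-Ch^{-1/2}-C\delta h^{-3/2}\big)\ge4\alpha ,
\]
for $h$ and then $\delta$ small. These choices do not depend on $k$, $\beta$, or the observer.

At each point of $Q_{k+1}$, one of $|R_0-\Id|$ and $|R_1-\Id|$ is therefore at least $2\alpha$. One of them has this property on at least half of $Q_{k+1}$. Take $l^{k+1}=l^k$ or $l^{k+1}=l^k+l$ accordingly. This proves the claim and the theorem.\hfill$\square$

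\begin{thebibliography}{99}

\bibitem{teetaert}
S.~Teetaert et al., ``A stochastic framework for continuous-time state estimation of continuum robots,'' arXiv:2510.01381, 2025.

\bibitem{ferguson}
J.~M. Ferguson, T.~Hermans, and A.~Kuntz, ``Bayesian continuum robot dynamics and state estimation,'' arXiv:2609.20605, 2026.

\bibitem{zhl}
T.~Zheng, Q.~Han, and H.~Lin, ``Full state estimation of continuum robots from tip velocities: A Cosserat-theoretic boundary observer,'' arXiv:2303.06130, 2023.

\bibitem{rodriguez}
C.~Rodriguez, ``Networks of geometrically exact beams: Well-posedness and stabilization,'' \emph{Mathematical Control and Related Fields}, vol.~12, no.~1, pp. 49--80, 2022.

\bibitem{zb1}
T.~Zheng and J.~Burgner-Kahrs, ``Estimating dynamic soft continuum robot states from boundaries,'' arXiv:2505.04491, 2025.

\bibitem{zb2}
T.~Zheng and J.~Burgner-Kahrs, ``A unified dissipative observer framework for dynamic state estimation of soft continuum robots,'' arXiv:2612.32856, 2026.

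\bibitem{li}
T.~Li, ``Exact boundary observability for quasilinear hyperbolic systems,'' \emph{ESAIM: Control, Optimisation and Calculus of Variations}, vol.~14, no.~4, pp. 759--766, 2008.

\bibitem{strecker}
T.~Strecker, O.~M. Aamo, and M.~Cantoni, ``Output feedback boundary control of heterodirectional semilinear hyperbolic systems,'' \emph{Automatica}, vol.~117, 2020.

\bibitem{thys}
E.~Thys, F.~Boyer, Y.~Chitour, P.~Kokkonen, S.~Marx, and C.~Moreau, ``Well-posedness of the Cosserat-Poincar\'e equation,'' arXiv:2612.35307, 2026.

\bibitem{zuazua}
E.~Zuazua, ``Exact controllability for semilinear wave equations in one space dimension,'' \emph{Annales de l'Institut Henri Poincar\'e C}, vol.~10, no.~1, pp. 109--129, 1993.

\bibitem{wangzhou}
S.~Wang and Y.~Zhou, ``Physical space approach to wave equation bilinear estimates revisit,'' arXiv:2303.13081, 2023.

\bibitem{lupton}
T.~Lupton and S.~Sukkarieh, ``Visual-inertial-aided navigation for high-dynamic motion in built environments without initial conditions,'' \emph{IEEE Transactions on Robotics}, vol.~28, no.~1, pp. 61--76, 2012.

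\bibitem{greenhill}
A.~G. Greenhill, ``Determination of the greatest height consistent with stability that a vertical pole or mast can be made, and of the greatest height to which a tree of given proportions can grow,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~4, pp. 65--73, 1881.

\bibitem{jacob}
B.~Jacob and H.~J. Zwart, \emph{Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces}. Birkh\"auser, 2012.

\end{thebibliography}

\end{document}
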